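# Optimal Graph Clustering by Counting Local Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dreveton, Liu, Grossglauser and Thiran (2025) identified the optimal clustering error in the Popularity-Adjusted Block Model (PABM) as the average of $e^{-\mathrm{Chernoff}(i,z^*)}$ over the vertices. This paper gives a short, self-contained proof of both bounds. For achievability, we count local maxima of the likelihood. A local maximum passes a separate likelihood test at each misclustered vertex, and multiplying these tests gives a Poisson-type bound on the number of errors. The lower bound follows by redrawing a few labels at random. Both bounds hold locally under the original assumptions. Counterexamples show that two corrections to the original claims are unavoidable: the lower bound must refer to neighboring labelings, and the global maximum likelihood estimator needs an identifiability condition.

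## 1 Introduction

When the edges of a network depend on hidden vertex labels, graph clustering asks for these labels. In the easiest version of the problem, a genie reveals all labels but one. What remains is a hypothesis test, whose error is governed by a Chernoff divergence. In many block models, recovering all labels at once costs essentially no more per vertex than this test (Abbe, 2018). Proofs of this fact tend to be long, because errors at different vertices interact. *Can the single-vertex tests simply be multiplied together?* We show that they can.

**Optimal error rate in block models.** The PABM of Sengupta and Chen (2018) gives each vertex a separate popularity toward each cluster. It contains the stochastic block model (SBM) and the degree-corrected block model (DCBM). The main result of Dreveton et al. (2025), referred to below as DLGT, is that its optimal error rate is $R(z^*)^{1+o(1)}$, where
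$$R(z^*)=\frac1n\sum_{i\in[n]}e^{-\mathrm{Chernoff}(i,z^*)}$$
and $\mathrm{Chernoff}(i,z^*)$ is the exponent of the genie-aided test at vertex $i$.

**From one test per labeling to one test per vertex.** DLGT bound the probability that a labeling $z$ is more likely than the truth. This is one inequality, so it has one Chernoff parameter, whereas each misclustered vertex calls for its own. We use a different property of the maximum likelihood estimator (MLE): correcting any one of its labels cannot increase the likelihood. With $m$ errors, this gives $m$ inequalities and $m$ free parameters. Markov's inequality, applied to their product, bounds the probability of $m$ errors by $\mu^m/m!$ with $\mu=nR(z^*)^{1+o(1)}$, as long as $m$ is not too large.

**Two corrections to the statement.** As printed, both theorems of DLGT fix $z^*$ and then range over all estimators. The constant estimator $\hat z=z^*$ then violates the lower bound and makes the upper bound trivial. We therefore require one estimator to serve many labelings, and prove both bounds on Hamming balls under the original assumptions. The proof in DLGT also claims the rate for the MLE over all of $[k]^n$. This can fail, because two distant labelings may generate the same random graph. We prove it under an identifiability condition, which we verify for SBM, DCBM and PABM with continuously distributed popularities.

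Section 2 states the results, Section 3 discusses earlier work, and Section 4 concludes. Appendices B and C contain the complete proofs of the two theorems.

**Notations.** $\mathrm{Ham}$ is the Hamming distance, and $z^{ia}$ is the labeling $z$ with its $i$-th entry set to $a$. Limits are taken as $n\to\infty$ with $k\ge2$ fixed.

## 2 Optimal Error Rate in the PABM

### 2.1 Model and Parameter Space

Given $z\in[k]^n$, the entries $(A_{ij})_{i<j}$ of the symmetric adjacency matrix are independent Bernoulli variables with means
$$P_{ij}(z)=\rho_n\,\lambda_{iz_j}\lambda_{jz_i}B_{z_iz_j},$$
where $B$ is symmetric. We write $L_z=L_z(A)$ for the likelihood, and $\mathbb P_z,\mathbb E_z$ for probability and expectation. As in DLGT, estimators may use $\rho_n$, $B$ and the $\lambda_{ia}$.

DLGT take positive parameters and vanishing edge probabilities (their Table 1 and Section 2.2). We only need all $P_{ij}(z)$ to lie in $(0,1/2]$, and we denote the largest by $p$. We use neither their normalization $\sum_i\lambda_{ia}=n\pi_a$ nor the full rank of $B$. Their assumption that the parameters do not scale with $n$ takes the following explicit form.

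**Assumption 1.** The matrix $B$ is fixed, and all $\lambda_{ia}$ lie in a fixed compact subinterval of $(0,\infty)$.

Fix a positive probability vector $\pi$ and $\epsilon\in(0,1)$. Let $\mathcal Z_n(\pi,\epsilon)$ be the set of labelings in which each cluster $a$ has between $(1-\epsilon)\pi_an$ and $(1+\epsilon)\pi_an$ vertices. Errors are measured by the pseudometric
$$\mathrm{loss}(z,z')=\frac1n\min_{\tau\in\mathrm{Sym}(k)}\mathrm{Ham}(z,\tau\circ z').$$

### 2.2 The Chernoff Divergence

For positive probability mass functions $f,g$ and $t\in[0,1]$, let $\psi_t(f,g)=-\log\sum_xf(x)^{1-t}g(x)^t$. This is $1-t$ times a Rényi divergence of order $t$. It is nonnegative, concave in $t$ and additive over products, and
$$\psi_{1/2}(f,g)\ \ge\ 1-e^{-\psi_{1/2}(f,g)}=\frac12\sum_x\big(\sqrt{f(x)}-\sqrt{g(x)}\big)^2.\tag{1}$$
Following DLGT, define
$$\Delta_z(i,a)=\max_{t\in[0,1]}\psi_t(L_z,L_{z^{ia}}),\qquad \mathrm{Chernoff}(i,z)=\min_{a\ne z_i}\Delta_z(i,a),$$
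and $R(z)=\frac1n\sum_ie^{-\mathrm{Chernoff}(i,z)}$.

**Assumption 2.** $\min_i\mathrm{Chernoff}(i,z^*)\to\infty$.

The quantity $\psi_t(L_z,L_{z^{ia}})$ is a sum of $n-1$ terms, one for each pair $\{i,j\}$. Let $h$ be the largest value of such a term over all $z,i,j,a,t$. Keeping only $x=0$ in the definition of $\psi_t$ gives
$$h\le-\log(1-p)\le\min\{2p,\log2\},\qquad\text{hence}\qquad R(z)\ge2^{-n}.\tag{2}$$

### 2.3 Main Result: Lower Bound and Achievability

**Theorem 1 (Lower bound).** *Let $z^*\in\mathcal Z_n(\pi,\epsilon)$ satisfy Assumption 2. There are $\eta=o(1)$ and $r=o(n)$ such that, for every estimator $\hat z$, some $z$ with $\mathrm{Ham}(z,z^*)\le r$ satisfies*
$$\mathbb E_z[\mathrm{loss}(z,\hat z)]\ \ge\ \min\{R(z),R(z^*)\}^{1+\eta}.$$
*If $\log(1/R(z^*))=\Omega(nh)$, the minimum can be replaced by $R(z^*)$.*

Call $\tau\in\mathrm{Sym}(k)$ a *symmetry* if $P(\tau\circ z)=P(z)$ for all $z$. Let $d(z,z')$ be the minimum of $\mathrm{Ham}(z,\tau\circ z')$ over the symmetries. Call $z$ a *local maximum* if $L_z\ge L_{z^{ia}}$ for all $i,a$.

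Our estimator starts from an integer $r\ge1$ and an initial labeling $z^0$, which may depend on $A$:

> Let $\hat z$ be a local maximum closest to $z^0$ if there is one within Hamming distance $2r$. Otherwise, let $\hat z=z^0$.

If $z^0$ is the MLE over $[k]^n$, then $\hat z$ is that same MLE. We call $r$ *admissible* if $\rho_nr=o(\log(1/R(z^*)))$. Under Assumptions 1 and 2, the choice $r=\lceil1/\rho_n\rceil$ is always admissible.

**Assumption 3 (Identifiability, used only for the global MLE).** For some admissible $r$, we have $\psi_{1/2}(L_{z^*},L_z)\ge n\log(2k)$ whenever $d(z,z^*)>r$.

**Theorem 2 (Achievability).** *Under Assumption 1, there is a constant $K$ such that, for all $z^*$, $r$ and $z^0$,*
$$\mathbb E_{z^*}[\mathrm{loss}(z^*,\hat z)]\ \le\ 8k\,e^{3K\rho_nr}R(z^*)+\mathbb P_{z^*}\big(d(z^0,z^*)>r\big).\tag{3}$$
*If Assumption 2 also holds, then*
$$\mathbb E_{z^*}[\mathrm{loss}(z^*,\hat z)]\le R(z^*)^{1+\eta}\quad\text{for some }\eta=o(1)$$
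*in each of the following cases:*

*(i) $r$ is admissible and $z^0$ is any fixed labeling within distance $r$ of $z^*$;*

*(ii) $\hat z$ is the MLE over $[k]^n$ and Assumption 3 holds.*

Case (i) implies the achievability theorem as printed in DLGT, with no additional hypothesis. It is the counterpart of Theorem 1, since one estimator serves a whole ball around $z^0$.

Under Assumption 1, the usual regime is $\log(1/R(z^*))=\Theta(n\rho_n)\to\infty$. There the last sentence of Theorem 1 applies, and every $r=o(n)$ is admissible. By (1), Assumption 3 can then fail only in a degenerate way. Along a subsequence, some labeling at distance $\Omega(n)$ must reproduce all but $o(n^2)$ edge probabilities up to a factor $1+o(1)$.

### 2.4 Application to SBM, DCBM and Homogeneous PABM

**Proposition 3.** *Let $z^*\in\mathcal Z_n(\pi,\epsilon)$ and $n\rho_n\to\infty$. Suppose that Assumption 1 holds, together with one of the following conditions:*

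*(a) $\lambda_{ia}=\theta_i$ does not depend on $a$, and the rows of $B$ are distinct;*

*(b) for all $a\ne b$, the empirical law of $\lambda_{ia}/\lambda_{ib}$ over cluster $a$ converges weakly to a law without atoms.*

*Then $\log(1/R(z^*))=\Theta(n\rho_n)$, and Assumptions 2 and 3 hold.*

Condition (a) covers SBM and DCBM. Condition (b) holds almost surely in the homogeneous PABM of DLGT's Proposition 3, where $\lambda_i^{\rm out}=1$ and the $\lambda_i^{\rm in}$ are i.i.d. uniform. This includes the case with no edge-density signal. In all these models, the lower bound is $R(z^*)^{1+o(1)}$ and the MLE attains this rate.

### 2.5 Why the Corrections Are Needed

Both examples below satisfy all the hypotheses of DLGT, and are verified in Appendix D. They use $k=2$, $\pi=(\frac12,\frac12)$, $B_{11}=B_{22}=4$, $B_{12}=1$ and $1/n\ll\rho_n\ll1$.

**Example 1.** Take labelings $y,y'$ for which the four values of $(y_i,y_i')$ are equally frequent, and let $\lambda_{ia}=\frac89(B_{ay_i}B_{ay_i'})^{-1/2}$. Both $R(y)$ and $R(y')$ are $e^{-\Omega(n\rho_n)}$. Yet $L_y=L_{y'}$, and every estimator has expected loss at least $1/4$ at $y$ or at $y'$. Thus Assumption 3 cannot be dropped from Theorem 2(ii), whichever estimator is used.

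**Example 2.** Take a balanced labeling $y$, and let $\lambda_{ia}=\frac45B_{ay_i}^{-1}$. The MLE has expected loss $O((n\rho_n)^{-1/2})$, uniformly over all true labelings. Yet some $z^*\in\mathcal Z_n(\pi,\epsilon)$ satisfies Assumption 2 with $R(z^*)\ge(\log(n\rho_n))^{-O(1)}$. Thus the minimum in Theorem 1 cannot always be replaced by $R(z^*)$, even if $z$ ranges over all labelings.

## 3 Related Work

**Optimal error rates.** Zhang and Zhou (2016) found the minimax rate in SBM, using a reduction to one vertex and a union bound organized by Hamming distance. We keep both ideas. Gao et al. (2018) treated DCBM, while Abbe and Sandon (2015) and Yun and Proutière (2016) identified the exponent for general SBMs. The rate for PABM is due to DLGT, which is the closest work to ours. Identifiability conditions for PABM with unknown parameters appear in Sengupta and Chen (2018) and Noroozi et al. (2021).

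**Local refinement.** Improving an initial labeling by vertexwise tests is a standard method (Gao et al., 2017). For general SBMs, Liu et al. (2026) prove local minimax optimality of variational EM. Zhou (2026) bounds the risk of a spectral refinement by a multiple of the oracle risk plus the probability that initialization fails, a form that (3) shares. These works also estimate the parameters and give efficient algorithms, which we do not. They rely on spectral concentration or leave-one-out arguments, and do not cover PABM.

**Origin of the tools.** First-moment counts of local optima are classical for spin glasses (Bray and Moore, 1980). Finding a local maximum by maximizing over a ball follows Cramér (1946). Our lower bound is a variant of the method of Assouad (1983). Lemma 4 uses the tilting argument of Shannon et al. (1967), which Zhou and Li (2018) sharpen under moment conditions.

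## 4 Conclusion

The optimal rate in PABM follows from single-vertex tests. Averaging them gives the lower bound, and multiplying them gives the upper bound. The proofs of the two theorems never use the product form of $P_{ij}(z)$. They apply to any model with independent edges whose probabilities are comparable, at most $1/2$, and determined for each pair by its two labels. We have not addressed unknown popularities or efficient computation.

## A Comparison with the Original Proofs

(i) For the lower bound, DLGT select the hardest vertices of each cluster and import a large-deviation lemma from Dreveton et al. (2024). We treat all vertices alike, and prove the testing bound directly from Jensen's inequality.

(ii) For achievability, DLGT split the Chernoff exponent into three sums, compare Rényi divergences of different orders, and cut the sum over error counts at two thresholds. Lemmas 5 and 6 replace these steps. Their argument also identifies the divergence between the $i$-th rows of $P(z)$ and $P(z^*)$ with $\mathrm{Chernoff}(i,z^*)$, however far $z$ is from $z^*$. This step fails in Example 1, where the two rows are equal.

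## B Proof of Theorem 1

### B.1 Testing One Vertex

**Lemma 4.** *Let $f=\bigotimes_jf_j$ and $g=\bigotimes_jg_j$ be products of Bernoulli laws with parameters in $(0,1/2]$, and let $\Delta=\max_t\psi_t(f,g)$. For $0<\delta\le1/2$,*
$$\sum_x\min\{f(x),g(x)\}\ \ge\ e^{-4/\delta^3}e^{-(1+3\delta)\Delta}.$$

*Proof.* Write $\psi(t)=\psi_t(f,g)$. Let $t$ maximize $\psi$ on $[\delta,1-\delta]$, and let $\ell$ be the tangent line to $\psi$ at $t$. Under the product law $w=e^{\psi(t)}f^{1-t}g^t$, the variable $Y=\log(g/f)+\psi'(t)$ has mean zero, and
$$\log(w/f)=\ell(0)+tY,\qquad\log(w/g)=\ell(1)-(1-t)Y.$$
Since $\sum_x\min\{f,g\}=\mathbb E_w\min\{f/w,g/w\}$, Jensen's inequality gives
$$-\log\sum_x\min\{f,g\}\ \le\ \max\{\ell(0),\ell(1)\}+\sqrt{\mathrm{Var}_wY}.$$

By concavity, $\ell\ge\psi\ge0$ on $[0,1]$. By the choice of $t$, $\ell\le\Delta$ on $[\delta,1-\delta]$. Hence $(1-\delta)\ell(0)\le\ell(\delta)\le\Delta$, and likewise for $\ell(1)$. The first term is thus at most $(1+2\delta)\Delta$.

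For the variance, all $u,v>0$ satisfy
$$u^{1-t}v^t\log^2(v/u)\le4\delta^{-2}(\sqrt u-\sqrt v)^2.$$
Indeed, by symmetry take $v=ue^{-2s}$ with $s\ge0$, and use $t\ge\delta$ and $\delta se^{-\delta s}\le1-e^{-\delta s}\le1-e^{-s}$. As in (2), each factor of $w$ has normalizing constant $e^{\psi_t(f_j,g_j)}\le2$. Bounding the variance of each $\log(g_j/f_j)$ by its second moment and using (1), we get
$$\mathrm{Var}_wY\le8\delta^{-2}\sum_j\sum_x\big(\sqrt{f_j(x)}-\sqrt{g_j(x)}\big)^2\le16\Delta/\delta^2.$$
Finally, $4\sqrt\Delta/\delta\le\delta\Delta+4/\delta^3$. ∎

### B.2 Redrawing a Few Labels

Fix $0<\delta\le\min\{1/6,\ (1-\epsilon)\min_a\pi_a/2\}$, and let $\mathcal N=\{z:\mathrm{Ham}(z,z^*)\le\delta n\}$. Define
$$G(z)=\frac1n\sum_i\max_{a\in[k]}e^{-\mathrm{Chernoff}(i,z^{ia})}.$$
Choosing $a=z_i$ gives $G(z)\ge R(z)\ge2^{-n}$. Choosing $a=z_i^*$ gives $G(z)\ge e^{-\delta nh}R(z^*)$ on $\mathcal N$, because at most $\delta n$ terms of each divergence change, each by at most $h$.

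**Removing the permutation.** Let $\tilde z\in\mathcal N$ minimize $\mathrm{loss}(\cdot,\hat z)$. A permutation $\tau\ne\mathrm{id}$ relabels at least two clusters of $z^*$, hence at least $4\delta n$ vertices. For $z\in\mathcal N$, it follows that $\mathrm{Ham}(z,\tau\circ\tilde z)\ge2\delta n\ge\mathrm{Ham}(z,\tilde z)$. Together with the triangle inequality, this gives
$$\tfrac1n\mathrm{Ham}(z,\tilde z)=\mathrm{loss}(z,\tilde z)\le2\,\mathrm{loss}(z,\hat z)\qquad(z\in\mathcal N).\tag{4}$$

**Averaging the tests.** Obtain $Z$ from $z^*$ by redrawing each label uniformly in $[k]$, independently with probability $\beta=8^{-1/\delta}$. Then sample $A$ from $L_Z$. Given the other labels $Z_{-i}$, each value of $Z_i$ has probability at least $\beta/k$. For $a\ne b$, the guess $\tilde z_i$ differs from at least one of $a,b$, so
$$\mathbb P(\tilde z_i\ne Z_i\mid Z_{-i})\ \ge\ \frac\beta k\sum_A\min\{L_{Z^{ia}}(A),L_{Z^{ib}}(A)\}.$$
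Apply Lemma 4, maximize over $a\ne b$, and average over $i$ using the convexity of $x^{1+3\delta}$. With $c=\beta e^{-4/\delta^3}/k$, we obtain
$$\tfrac1n\mathbb E[\mathrm{Ham}(Z,\tilde z)]\ge c\,\mathbb E[G(Z)^{1+3\delta}].$$

A union bound gives $\mathbb P(Z\notin\mathcal N)\le2^n\beta^{\delta n}=4^{-n}$, whereas $G^{1+3\delta}\ge3^{-n}$. As soon as $(3/4)^n\le c/2$, inequality (4) yields
$$2\,\mathbb E\big[\mathbf 1\{Z\in\mathcal N\}\,\mathrm{loss}(Z,\hat z)\big]\ \ge\ c\,\mathbb E[G(Z)^{1+3\delta}]-4^{-n}\ \ge\ \frac c2\,\mathbb E[G(Z)^{1+3\delta}].$$
Hence some $z\in\mathcal N$ satisfies
$$\mathbb E_z[\mathrm{loss}(z,\hat z)]\ \ge\ \frac c4G(z)^{1+3\delta}\ \ge\ \frac c4\max\{R(z),\,e^{-\delta nh}R(z^*)\}^{1+3\delta}.$$

By Assumption 2, $R(z^*)\to0$. We can therefore let $\delta\to0$ so slowly that $(3/4)^n\le c/2$ and $R(z^*)^\delta\le c/4$. This choice does not depend on $\hat z$, and gives the first claim with $\eta=4\delta$ and $r=\delta n$. Under the additional hypothesis, $e^{-\delta nh}=R(z^*)^{O(\delta)}$, which gives the second. ∎

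## C Proof of Theorem 2

Probabilities and expectations are taken under $z^*$. Call $z$ *stable* if $L_z\ge L_{z^{iz_i^*}}$ for every $i$, that is, if correcting one label never increases the likelihood. Every local maximum is stable, and so is $z^*$.

### C.1 Counting Stable Labelings

**Lemma 5.** *Under Assumption 1, there is a constant $K$ such that, if $z$ differs from $z^*$ exactly on the set $S$, then*
$$\mathbb P(z\text{ is stable})\le e^{K\rho_n|S|^2}\prod_{i\in S}e^{-\mathrm{Chernoff}(i,z^*)}.$$

*Proof.* Let $L_{ij}(a,b)$ be the likelihood of $A_{ij}$ when $i$ and $j$ have labels $a$ and $b$. For $i\in S$, let $t_i$ attain the maximum in $\Delta_{z^*}(i,z_i)$. For $j\ne i$, set
$$X_{ij}=\left(\frac{L_{ij}(z_i,z_j)}{L_{ij}(z_i^*,z_j)}\right)^{t_i},\qquad X^*_{ij}=\left(\frac{L_{ij}(z_i,z_j^*)}{L_{ij}(z_i^*,z_j^*)}\right)^{t_i}.$$
Then $\prod_{j\ne i}\mathbb E X^*_{ij}=e^{-\Delta_{z^*}(i,z_i)}$, and $X_{ij}=X_{ij}^*$ for $j\notin S$.

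If $z$ is stable, then $\prod_{j\ne i}X_{ij}\ge1$ for every $i\in S$. Markov's inequality and the independence of the edges give
$$\mathbb P(z\text{ is stable})\le\mathbb E\prod_{i\in S}\prod_{j\ne i}X_{ij}=\prod_{i\in S}e^{-\Delta_{z^*}(i,z_i)}\prod_{\substack{i,j\in S\\ i<j}}\frac{\mathbb E[X_{ij}X_{ji}]}{\mathbb EX^*_{ij}\ \mathbb EX^*_{ji}}.$$
Let $\kappa$ be the largest ratio of two edge probabilities, over all pairs and labelings. Splitting on the value of $A_{ij}$ bounds each numerator by $(1-p)^{-2}+p\kappa^2$. By (2), each denominator is at least $(1-p)^2$. Each fraction is therefore at most $e^{(8+\kappa^2)p}$. Assumption 1 gives $\kappa=O(1)$ and $p=O(\rho_n)$, so this is at most $e^{K\rho_n}$. ∎

**Lemma 6.** *Let $M$ be the largest value of $\mathrm{Ham}(z,z^*)$ among the stable $z$ with $\mathrm{Ham}(z,z^*)\le3r$. Then $\mathbb EM\le8\mu$, where $\mu=kn\,e^{3K\rho_nr}R(z^*)$.*

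*Proof.* For $1\le m\le3r$, Lemma 5 and a union bound give
$$\mathbb P(M=m)\le\sum_{|S|=m}\ \prod_{i\in S}k\,e^{3K\rho_nr-\mathrm{Chernoff}(i,z^*)}\le\frac{\mu^m}{m!},$$
because each product appears $m!$ times in the expansion of $\mu^m$. Since $(m-1)!\ge(m/e)^{m-1}$, we have $m\,\mathbb P(M=m)\le\mu\,2^{1-m}$ for every $m>2e\mu$. Hence $\mathbb EM\le2e\mu+2\mu\le8\mu$. ∎

### C.2 From Stable Labelings to the Estimator

To prove (3), it suffices by Lemma 6 to show that $n\,\mathrm{loss}(z^*,\hat z)\le M$ whenever $d(z^0,z^*)\le r$. Symmetries preserve Hamming distances and local maxima. After applying one to both $z^0$ and $\hat z$, we may assume that $\mathrm{Ham}(z^0,z^*)\le r$.

If $\hat z$ is a local maximum, it is stable and within distance $3r$ of $z^*$. Thus $\mathrm{Ham}(\hat z,z^*)\le M$.

Otherwise $\hat z=z^0$, and the ball of radius $r$ around $z^*$ contains no local maximum. A maximizer of the likelihood over this ball must then lie at distance exactly $r$ from $z^*$. It is stable, because correcting a label keeps it in the ball. Thus $M\ge r\ge\mathrm{Ham}(\hat z,z^*)$, which proves (3).

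Under Assumption 2, the first term of (3) is $R(z^*)^{1+o(1)}$ for every admissible $r$. In case (i), the second term is zero. In case (ii), take $z^0$ to be the MLE and $r$ as in Assumption 3. Markov's inequality gives
$$\mathbb P(L_z\ge L_{z^*})\le\mathbb E\sqrt{L_z/L_{z^*}}=e^{-\psi_{1/2}(L_{z^*},L_z)}.\tag{5}$$
By a union bound and (2), the second term is at most $k^n(2k)^{-n}=2^{-n}\le R(z^*)$. ∎

## D Proof of Proposition 3 and Examples 1 and 2

Call a pair $\{i,j\}$ *$s$-informative* for $z$ if $|\log(P_{ij}(z)/P_{ij}(z^*))|\ge s$. For fixed $s>0$, Assumption 1 and (1) show that each such pair contributes $\Omega(\rho_n)$ to $\psi_{1/2}(L_{z^*},L_z)$.

### D.1 Proof of Proposition 3

It suffices to prove two claims, uniformly in $z$.

1. For some $s>0$, every $z$ with $\mathrm{Ham}(z,z^*)=1$ has $\Omega(n)$ informative pairs.
2. For each fixed $\delta>0$ and some $s>0$, every $z$ with $d(z,z^*)\ge\delta n$ has $\Omega(n^2)$ informative pairs.

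Indeed, the first claim and (2) give $\mathrm{Chernoff}(i,z^*)=\Theta(n\rho_n)$ uniformly in $i$. The second gives $\psi_{1/2}(L_{z^*},L_z)=\Omega(n^2\rho_n)=\omega(n)$. Assumption 3 follows by taking $r=\lceil\delta n\rceil$ with $\delta\to0$ slowly enough.

**Case (a).** For small $s$, a pair is informative exactly when $B_{z_iz_j}\ne B_{z_i^*z_j^*}$. The first claim holds because the rows of $B$ are distinct.

For the second, let $\sigma(a)$ be a most frequent $z$-label in true cluster $a$. The set $V_a=\{i:z_i^*=a,\ z_i=\sigma(a)\}$ has size $\Omega(n)$. If $B_{\sigma(a)\sigma(b)}\ne B_{ab}$ for some $a,b$, all pairs between $V_a$ and $V_b$ are informative.

Otherwise $\sigma$ is injective, because the rows are distinct, and so it is a symmetry. At least $\delta n$ vertices then have $z_i\ne\sigma(z_i^*)$. For each of them, some $b$ satisfies $B_{z_i\sigma(b)}\ne B_{\sigma(z_i^*)\sigma(b)}=B_{z_i^*b}$, and all pairs between $i$ and $V_b$ are informative.

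**Case (b).** For $a\ne b$ and $j$ in cluster $a$, write $x_j=\log(\lambda_{ja}/\lambda_{jb})$. Distribution functions that converge to a continuous distribution function do so uniformly. Hence, for each $\alpha>0$, there is $s>0$ such that, for large $n$, every interval of length $2s$ contains at most $\alpha n$ of the $x_j$.

Moving a vertex $i$ from cluster $b$ to cluster $a$ changes $\log P_{ij}$ by $x_j+\log(B_{aa}/B_{ab})$ for every $j$ in cluster $a$. Taking $\alpha$ small proves the first claim.

If $d(z,z^*)\ge\delta n$, some set $V=\{i:z_i^*=a,\ z_i=b\}$ with $a\ne b$ has at least $\delta n/k^2$ elements. For distinct $i,j\in V$,
$$\log\big(P_{ij}(z^*)/P_{ij}(z)\big)=x_i+x_j+\log(B_{aa}/B_{bb}).$$
With $\alpha=\delta/(2k^2)$, each $i\in V$ belongs to $\Omega(n)$ informative pairs. This proves the second claim. ∎

### D.2 Verification of Examples 1 and 2

In both examples, $B$ has full rank and $\sum_i\lambda_{ia}=n/2$.

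**Example 1.** Substitution gives
$$P_{ij}(y)=(8/9)^2\rho_n\,(B_{y_iy_j'}B_{y_i'y_j})^{-1/2}=P_{ij}(y').$$
Since $\mathrm{loss}(y,y')=1/2$, the expected losses of any estimator at $y$ and $y'$ sum to at least $1/2$.

The $n/2$ vertices $j$ with $y_j\ne y_j'$ have $\lambda_{j1}=\lambda_{j2}$. For these $j$, flipping the label of another vertex $i$ multiplies $P_{ij}$ by $4^{\pm1}$. All Chernoff divergences at $y$ and $y'$ are therefore $\Omega(n\rho_n)$.

**Example 2.** Let $S(z)=\{i:z_i\ne y_i\}$. Here
$$P_{ij}(z)=(4/5)^2\rho_n\,\frac{B_{z_iz_j}}{B_{y_iz_j}B_{z_iy_j}}.$$
This equals $16^{\pm1}P_{ij}(y)$ if $i,j\in S(z)$, and $P_{ij}(y)$ otherwise.

If $\mathrm{Ham}(z,z')=m\ge3$, one of $S(z)\setminus S(z')$ and $S(z')\setminus S(z)$ has at least $m/2$ elements. The pairs inside that set give $\psi_{1/2}(L_z,L_{z'})=\Omega(\rho_nm^2)$. By (5) and a union bound, for a large constant $C$ the MLE makes more than $C\sqrt{n/\rho_n}$ errors with probability at most $2^{-n}$. Its expected loss is thus $O((n\rho_n)^{-1/2})$ at every labeling.

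Finally, choose $z^*$ with $|S(z^*)|=m^*=\lceil\rho_n^{-1}\log\log(n\rho_n)\rceil$. Since $m^*=o(n)$, we have $z^*\in\mathcal Z_n(\pi,\epsilon)$ for large $n$. Flipping one label multiplies exactly $m^*$ or $m^*-1$ edge probabilities by $16^{\pm1}$ and leaves the rest unchanged. By (1) and (2), $\mathrm{Chernoff}(i,z^*)=\Theta(\log\log(n\rho_n))$ uniformly in $i$. This gives Assumption 2 and the stated bound on $R(z^*)$. ∎
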